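# Model-Free Network Revenue Management Under Regular Choice Models with the Nesting Property

Claude

*Autonomous unpublished manuscript*

Choice-based revenue management usually begins by selecting a parametric choice model and estimating it. We show that one structural property can replace this step. A regular choice model has the *nesting property* if, for every vector of margins, one optimal offer set contains all the others. Among regular models without ties in total purchase probability, these are exactly the models whose efficient sets can be chosen nested for every fare vector. They include the Markov chain and standard nested logit models, as well as a family with exponentially many free parameters. We give a single booking-limit policy that knows neither the choice model nor the arrival rate and observes only sales. On any network with $n$ products, $T$ periods, fares in $[0,1]$, and stationary demand with the nesting property, its regret is $O(n^8\log^2(nT)\sqrt T)$. If the true choice probabilities are only within an unknown distance $\delta$ of such a model, the regret grows by $O(n^{9/2}\delta T)$. The key fact is that nesting makes unsold inventory a convex function of the booking limits, up to sampling error. We also show that nesting at the fares actually charged is not enough: regret can then remain linear for a number of periods exponential in $n$.

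*Key words:* revenue management; discrete choice; efficient sets; booking limits; censored demand; regret

## 1. Introduction and Overview

Talluri and van Ryzin (2004) studied a seller who chooses which products to offer and whose customers follow an arbitrary choice model. They showed that only *efficient sets* are worth offering, and that nested protection levels are optimal when these sets are nested. They also addressed the difficulty that a seller records sales but not the customers who leave. The two halves of their paper differ in generality. The optimization theory allows any choice model, whereas the estimation procedure needs a parametric one. This leaves a basic question. What must a seller assume about customers in order to learn a nearly optimal control from sales?

Later work has enlarged the list of models with nested efficient sets. Feldman and Topaloglu (2017) added the Markov chain model of Blanchet et al. (2016). Cao et al. (2023) added mixtures of multinomial logit (MNL) and independent demand. A related line asks when a mixture of offer sets can be reproduced by a shrinking sequence of sets. This is the *convex chain decomposition* property, which Akchen et al. (2026) attribute to Goyal et al. (2023). It was known for the MNL and Markov chain models, and Akchen et al. prove it for logit models with a random no-purchase weight. Sun et al. (2024) use it for inventory planning. All of these results take the model as known.

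Learning has mostly been studied one model at a time. There are regret bounds for the MNL (Agrawal et al. 2019, Chen et al. 2021b), the nested logit (Chen et al. 2021a), and the Markov chain model (Gallego and Lu 2021). Cheung and Simchi-Levi (2017) obtain regret of order $\sqrt T$, up to logarithms, for the MNL with resource constraints. Without a model, one can treat each offer set as an arm of a bandit with knapsacks (Badanidiyuru et al. 2018), but the bound is then exponential in the number of products. Nonparametric methods such as those of Farias et al. (2013) and Susan et al. (2022) aim at prediction or estimation. Closest to our aim is the work of van Ryzin and McGill (2000), who adjust protection levels directly from observed sales, but under independent demand.

In this paper we show that the condition behind nested controls also suffices for learning. If demand is stationary and has the nesting property, one policy attains regret $\mathrm{poly}(n,\log T)\sqrt T$ on every network (Theorem 1). It estimates no choice probability and no arrival rate. Its guarantee does not depend on the number of resources, on the capacities, or on any lower bound for a choice probability. It needs no tuning when the property holds only approximately. We know of no earlier regret bound of this form for a class of choice models with exponentially many free parameters. Theorem 2 shows that nesting at the actual fares alone permits no such bound.

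The policy sets a booking limit for each product over a block of periods, and then counts the units left unsold. Revenue under booking limits is generally not even quasi-concave (Mahajan and van Ryzin 2001). We show that under the nesting property the *total leftover* is nevertheless an estimate of a convex function, namely the amount by which the limits exceed the set of achievable sales vectors. The proof builds a supporting vector one product at a time, in the manner of the greedy algorithm of Edmonds (1970).

The estimate is biased, and each revision of the limits costs revenue, so the convex function must be minimized with few evaluations. We use an ellipsoid method whose cuts come from function values alone. This idea is due to Nemirovski and Yudin (1983) and was adapted to regret by Agarwal et al. (2013). We give a self-contained variant that tolerates an unknown bias.

The dependence on $T$ is optimal up to logarithms, because regret of order $\sqrt T$ is unavoidable already under the MNL (Chen et al. 2021b). The exponent of $n$ is large, and policies built for a particular model have much better dependence on $n$. Our result concerns what can be learned with polynomially many observations, and we make no claim about practical performance.

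In §2 we define the model and the nesting property. In §3 we analyze booking limits. Section 4 gives the policy, its regret, and the lower bound. Section 5 verifies the property for specific models, and §6 concludes.

## 2. Model

There are $T\ge2$ periods and products $N=\{1,\dots,n\}$, with $n\ge 2$. In each period the seller offers a set $S\subseteq N$, and a customer arrives with probability $\lambda$. An arriving customer buys product $j$ with probability $P_j(S)$, which is zero for $j\notin S$. We write $P(S)$ for the vector of these probabilities and $Q(S)=\sum_jP_j(S)\le1$ for their sum. Arrivals and choices are independent across periods, given the offer sets.

Product $j$ has fare $r_j\in[0,1]$ and uses $A_{ij}\in[0,1]$ units of resource $i$, whose capacity is $C_i\ge1$. The single-leg problem has one resource and $A=(1,\dots,1)$. Let $\mathrm{OPT}$ be the largest expected revenue of a policy that knows $\lambda$ and $P$ and respects the capacities.

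Our seller knows only $r$, $A$, $C$, and $T$. In each period she sees which product was sold, if any. Her *regret* is $\mathrm{OPT}$ minus her revenue.

**Definition 1.** A choice model is *regular* if $P_j(S')\le P_j(S)$ and $Q(S')\ge Q(S)$ whenever $j\in S\subseteq S'$.

Every random utility model is regular. Let $\operatorname{supp}P(S)$ denote the set of products that sell when $S$ is offered. In a regular model the other products are irrelevant (see the appendix for a proof).

**Lemma 1.** *If $P$ is regular, then $P(S\cup W)=P(\operatorname{supp}P(S)\cup W)$ for all sets $S$ and $W$.*

**Definition 2.** A choice model has the *nesting property* if it is regular and, for every $m\in\mathbb R^n$, the maximizers of $m\cdot P(S)$ over $S\subseteq N$ include one that contains all the others.

To explain the name, recall that the efficient sets for fares $r\ge0$ are the maximizers of $r\cdot P(S)-vQ(S)$ for some $v\ge0$ (Talluri and van Ryzin 2004, Proposition 1). We say that they *can be chosen nested* if some family of sets, totally ordered by inclusion, contains a maximizer for every $v\ge0$. Here the choice probabilities stay fixed as $r$ varies. We say that $P$ has *no ties* if $Q(S)=Q(S')$ implies $P(S)=P(S')$. The following is proved in the appendix.

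**Proposition 1.** *If $P$ has the nesting property, its efficient sets can be chosen nested for every fare vector. The converse holds if $P$ is regular and has no ties.*

**Example 1.** Let $\lambda=1$, $P(\{1\})=(0.4,0)$, $P(\{2\})=(0,0.6)$, and $P(\{1,2\})=(0.2,0.5)$. This model is regular. Since $P(\{1,2\})=\frac12P(\{1\})+\frac56P(\{2\})$, the two singletons can both be optimal only when both margins are zero. Hence the nesting property holds.

Our main theorem applies to every choice model, through its distance from this class:
$$\delta(P)=\inf_{P^\circ}\ \max_{S\subseteq N}\|P(S)-P^\circ(S)\|_1 .$$
The infimum is over models $P^\circ$ with the nesting property.

## 3. Booking Limits

Throughout §3 and the proof of Theorem 1, fix a model $P^\circ$ with the nesting property and a number $\delta$ such that $\|P(S)-P^\circ(S)\|_1\le\delta$ for all $S$. The seller knows neither. Let $Q^\circ(S)=\sum_jP_j^\circ(S)$.

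### 3.1. Supporting Margins

We first show that any shrinking sequence of offer sets is optimal for a single, well-scaled vector of margins.

**Lemma 2.** *Let $S_1\supseteq\cdots\supseteq S_L$. There is a vector $w\in[0,1]^n$, equal to one on $S_L$, such that every $S_t$ maximizes $w\cdot P^\circ(S)$ over all $S\subseteq N$.*

*Proof.* Call $w\cdot P^\circ(S)$ the value of $S$, and put $q=Q^\circ(S_L)$. Starting from $S_L$, add the other products one at a time, in an order that passes through every $S_t$ and ends at $N$. We define $w$ along the way and maintain two facts: the current set $S$ has value $q$, and no subset of $S$ has larger value. Initially both hold with $w=1$ on $S_L$, because $Q^\circ$ is increasing.

Let $j$ be the next product, and let $S^+=S\cup\{j\}$. For $s\in[0,1]$, let $\psi(s)$ be the largest value of a subset of $S^+$ when $w_j=s$. By regularity, adding a product with zero margin cannot increase a value, so $\psi(0)=q$. Set $w_j$ to the largest $s\in[0,1]$ with $\psi(s)=q$. It remains to show that $S^+$ has value at least $q$.

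Suppose $w_j=1$. Since $w\le1$ and the sales of the old products can only fall,
$$w\cdot P^\circ(S^+)-q\ \ge\ Q^\circ(S^+)-Q^\circ(S)\ \ge\ 0 .$$

Suppose $w_j<1$. Any increase in $w_j$ raises $\psi$, so some subset of $S^+$ containing $j$ has value $q$. Temporarily give the products outside $S^+$ margins so negative that any set in which one of them sells has negative value. By Lemma 1, every other set has the same sales vector as its intersection with $S^+$. The maximum over all sets is therefore $q$. The largest maximizer contains both $S$ and $j$, so its sales vector is $P^\circ(S^+)$. Thus $S^+$ has value $q$. □

### 3.2. Unsold Inventory

Let $K$ be the convex hull of the vectors $\lambda P^\circ(S)$. This is the set of achievable sales rates under $P^\circ$. For $x\in\mathbb R^n$, define
$$U(x)=\min_{k\in K}\sum_j(x_j-k_j)^+,\qquad f(x)=U(x)-r\cdot x .$$
Both functions are convex, and $|U(x)-U(x')|\le\|x-x'\|_1$. The set of *plans* is the known polytope
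$$\mathcal X=\Big\{x\ge0:\ \sum_jx_j\le1,\ Ax\le C/T\Big\}.$$
On $\mathcal X$ we have $0\le U\le1$ and $|f|\le1$. Let $x^*$ minimize $f$ over $\mathcal X$, and put $f^*=f(x^*)$.

Under any feasible policy, the expected sales vector divided by $T$ is a plan $x$. It is also a mixture of the vectors $\lambda P(S)$, so $U(x)\le\delta$. Hence
$$\mathrm{OPT}\le T(\delta-f^*).\tag{1}$$

A *batch* of length $L$ at plan $x$ sets the booking limits $z_j=\lfloor Lx_j\rfloor$. For $L$ periods, it offers every product whose sales in the batch are below its limit. A batch uses at most $LC/T$ of the resources. Therefore any sequence of batches of total length $T$ respects the capacities.

Let $S_1\supseteq\cdots\supseteq S_L$ be the sets offered in a batch, and let $y$ be its sales vector. Define
$$\omega=\sum_j(z_j-y_j),\qquad \bar y=\sum_{t=1}^L\lambda P^\circ(S_t).$$
The leftover $\omega$ is observed, and the next lemma shows that it measures $U$.

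**Lemma 3.** *On every sample path, $|\omega-L\,U(z/L)|\le\|y-\bar y\|_1$.*

*Proof.* Since $\bar y/L\in K$,
$$L\,U(z/L)\le\sum_j(z_j-\bar y_j)^+\le\omega+\|y-\bar y\|_1 .$$
For the other direction, apply Lemma 2 to the realized sets. For every $k\in K$ we have $L\,w\cdot k\le w\cdot\bar y$. Every product with unsold units belongs to $S_L$, where $w=1$, so $w\cdot(z-y)=\omega$. Therefore
$$\sum_j(z_j-Lk_j)^+\ge w\cdot(z-Lk)\ge w\cdot(z-\bar y)\ge\omega-\|y-\bar y\|_1 .$$
Now minimize over $k$. □

In Example 1, take $x=(0.4,0.25)$ and a long batch. Product 2 closes about halfway through, product 1 sells about $0.3L$ units, and the leftover is about $0.1L$. Lemma 2 gives $w=(1,0.4)$, for which the best value is $0.4$. This certifies that $U(x)\ge w\cdot x-0.4=0.1$. No other way of sequencing offer sets could leave less unsold.

Each batch thus yields the estimate $\hat f=\omega/L-r\cdot x$. Put
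$$\Lambda=n+2\ln T,\qquad e(L)=4\sqrt{\Lambda/L}+\delta .$$

**Lemma 4.** *Suppose the plan and length of each batch are fixed when it begins. There is an event $\mathcal G$ of probability at least $1-1/T$, not depending on $P^\circ$ or $\delta$, on which every batch satisfies*
$$|\hat f-f(x)|\le e(L),\qquad r\cdot y\ge-L\big(f(x)+e(L)\big).$$

*Proof.* Let $\mathcal G$ be the event that every batch has $\|y-\sum_t\lambda P(S_t)\|_1\le\sqrt{2\Lambda L}$. For a fixed vector in $\{-1,1\}^n$, its inner product with this difference is a sum of $L$ martingale differences. Each has conditional range of length at most 2. By the Azuma–Hoeffding inequality, the sum exceeds $\sqrt{2\Lambda L}$ with probability at most $\exp(-\Lambda)$. A union bound over $2^n$ sign vectors and at most $T$ batches gives $\Pr(\mathcal G)\ge1-1/T$.

On $\mathcal G$ we have $\|y-\bar y\|_1\le\sqrt{2\Lambda L}+\delta L$. Lemma 3 and the bound $\|z/L-x\|_1\le n/L$ give
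$$|\hat f-f(x)|\le\sqrt{2\Lambda/L}+\delta+n/L .$$
Because fares are at most one, $r\cdot y\ge r\cdot z-\omega\ge-L\hat f-n$. If $L\ge n$, then $2n/L\le2\sqrt{\Lambda/L}$ and both claims follow. If $L<n$, then $e(L)>1$ and both are trivial. □

## 4. Learning from Sales

By (1) and Lemma 4, the regret per period of a batch at $x$ is essentially $f(x)-f^*$. We call this the *gap* of $x$. It remains to minimize $f$ using few batches, while running long batches only at plans with small gaps.

### 4.1. The Policy

Define the constants
$$\rho=\frac1{4n},\qquad\sigma=\frac1{8n^{3/2}},\qquad H=600n^3,\qquad\Gamma=5n^{3/2}(2H+4).$$
A batch *at level* $\gamma\in\{1,\frac12,\frac14,\dots\}$ has length $\lceil64\Lambda/\gamma^2\rceil$. On $\mathcal G$, its estimate has error at most $\gamma/2+\delta$. If a batch does not fit in the remaining time, it is replaced by a batch of the remaining length at the same plan, and the run ends. In particular, every full-length batch has $\gamma\ge T^{-1/2}$.

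The policy maintains an ellipsoid $E=\{a+Mu:\|u\|_2\le1\}$. For a unit vector $d$, choose an orthonormal basis $d,b_1,\dots,b_{n-1}$. Let $\mathcal D(d)$ consist of the $4n-2$ unit vectors
$$\pm d,\qquad\pm b_i,\qquad\sqrt{1-\sigma^2}\,d\pm\sigma b_i .$$

**Step 0.** Set $a=0$ and $M=I$.

**Step 1. Feasibility.** If some point $a+Mu$ with $\|u\|_2\le\rho$ violates a constraint $\alpha\cdot x\le\beta$ of $\mathcal X$, set $d=M^\top\alpha/\|M^\top\alpha\|_2$ and go to Step 4. Otherwise let $d$ be any unit vector.

**Step 2. Probe.** For $\gamma=1,\frac12,\dots$, run one batch at level $\gamma$ at the plan $a$ and at each plan $a+\rho Md'$ with $d'\in\mathcal D(d)$. Let $\hat h(d')$ be the estimate at $a+\rho Md'$ minus the estimate at $a$. Stop at the first level at which $\max_{d'}\hat h(d')\ge H\gamma$.

**Step 3. Move.** If $\max_{d'}\hat h(d')>\hat h(d)+5\gamma$, replace $d$ by a maximizer and return to Step 2.

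**Step 4. Cut.** Make the replacements
$$a\leftarrow a-\frac{Md}{2(n+1)},\qquad M\leftarrow M\left(\frac{2n+1}{2n+2}\,dd^\top+\sqrt{\frac{n^2-1/4}{n^2-1}}\,(I-dd^\top)\right),$$
and return to Step 1.

**Safeguard.** The *record* is the smallest value of $\hat f+\gamma$ among the full-length batches so far. The policy abandons the search, and runs one final batch at the plan that set the record, as soon as any of the following occurs:

1. A batch at level $\gamma$ returns $\hat f>\text{record}+(\Gamma+1)\gamma$.
2. The number of cuts exceeds $8n(n+1)\ln(4nT^{3/2})$.
3. The number of moves since the last cut exceeds $1+(2H+4)\ln(2\sqrt T)$.

(If no record exists yet, the final batch uses the plan $0$.)

Step 4 is the standard shallow cut (Bland et al. 1981). The new ellipsoid contains every point $a+Mu$ of the old one with $d\cdot u\le1/(2n)$. The ratio of the volumes is
$$\Big(1-\frac1{2(n+1)}\Big)\Big(1+\frac3{4(n^2-1)}\Big)^{(n-1)/2}\le\exp\Big(-\frac1{8(n+1)}\Big).\tag{2}$$

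A probe visits $O(\log T)$ levels. Conditions 2 and 3 therefore bound the number $J$ of batches on every sample path:
$$J=O\big(n^6\log^3(nT)\big).\tag{3}$$
Apart from counting sales, the policy uses a number of arithmetic operations and square roots that is polynomial in $n$, the number of resources, and $\log T$.

### 4.2. Regret of the Policy

We need two preliminary lemmas. The first shows that a direction which nearly maximizes a convex function locally on a small sphere is a valid direction for a cut.

**Lemma 5.** *Let $h:\mathbb R^n\to\mathbb R$ be convex with $h(0)=0$. Suppose that $h(\rho d)>0$ and that $h(\rho d')\le(1+\sigma^2)h(\rho d)$ for all $d'\in\mathcal D(d)$. Then every $u$ with $\|u\|_2\le1$ and $h(u)\le h(\rho d)$ satisfies $d\cdot u\le1/(2n)$.*

*Proof.* Let $g$ be a subgradient of $h$ at $\rho d$, and put $s=g\cdot d$. The subgradient inequality at $0$ gives $\rho s\ge h(\rho d)>0$. At $\rho d'$ it gives
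$$\rho\,g\cdot(d'-d)\le\sigma^2h(\rho d)\le\sigma^2\rho s .$$
Take $d'=\sqrt{1-\sigma^2}\,d\pm\sigma b_i$ and use $1-\sqrt{1-\sigma^2}\le\sigma^2$. This yields $|g\cdot b_i|\le2\sigma s$. So the component of $g$ orthogonal to $d$ has norm at most $2\sigma\sqrt n\,s=s/(4n)$. For $u$ as in the statement,
$$0\ge g\cdot(u-\rho d)\ge s(d\cdot u-\rho)-s/(4n).$$
Since $\rho=1/(4n)$, the claim follows. □

Assume now that $\delta\le1/2$. The *accurate phase* is the part of the run before the first batch at a level below $2\delta$ begins. It is the whole run if there is no such batch. On $\mathcal G$, every estimate at level $\gamma$ in this phase has error at most $\gamma$. Let
$$\mathcal X^*=\{x\in\mathcal X:f(x)\le f^*+T^{-1/2}\}.$$

**Lemma 6.** *On $\mathcal G$, the following hold throughout the accurate phase.*

*(a) $\mathcal X^*\subseteq E$.*

*(b) Every plan run at level $\gamma$ has gap at most $\Gamma\gamma$.*

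*(c) The safeguard is not triggered.*

*Proof.* Write $h(u)=f(a+Mu)-f(a)$. In a probe at level $\gamma$ we have $|\hat h(d')-h(\rho d')|\le2\gamma$.

*Part (a).* This holds initially, because $\mathcal X$ lies in the unit ball. Before a cut that comes from Step 1, every point $a+Mu$ of $\mathcal X$ has $d\cdot u<\rho$, so the cut preserves (a).

Before a cut that comes from Step 3, we have $h(\rho d)\ge(H-7)\gamma\ge576n^3\gamma$. Moreover, for all $d'\in\mathcal D(d)$,
$$h(\rho d')\le h(\rho d)+9\gamma\le(1+\sigma^2)h(\rho d).$$
Since $a\in\mathcal X$ and $\gamma\ge T^{-1/2}$, every point $a+Mu$ of $\mathcal X^*$ has $h(u)\le T^{-1/2}\le h(\rho d)$. By Lemma 5, this cut also preserves (a).

*Part (b).* Whenever a probe begins level $\gamma$,
$$h(\rho d')\le\eta:=(2H+4)\gamma\qquad\text{for all }d'\in\mathcal D(d).\tag{4}$$
For $\gamma=1$ this follows from $|f|\le1$. For $\gamma<1$ it holds because the probe did not stop at level $2\gamma$.

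By (a), $x^*=a+Mu^*$ with $\|u^*\|_2\le1$. Put $\kappa=\rho/\sqrt n$. The point $-\kappa u^*$ lies in the convex hull of $\pm\rho d$ and the vectors $\pm\rho b_i$, so $h(-\kappa u^*)\le\eta$. Convexity and $h(0)=0$ give $\kappa h(u^*)+h(-\kappa u^*)\ge0$. Thus the gap of $a$, which equals $-h(u^*)$, is at most $\eta/\kappa=4n^{3/2}\eta$. By (4), every probed plan has gap at most $5n^{3/2}\eta=\Gamma\gamma$.

*Part (c).* The record is at least $f^*$, and (b) gives $\hat f\le f^*+(\Gamma+1)\gamma$. This excludes condition 1.

The set $\mathcal X$ contains $\{x\ge0:\sum_jx_j\le1/T\}$, and hence a ball of radius $1/(2nT)$. By convexity, $\mathcal X^*$ contains $x^*+(\mathcal X-x^*)/(2\sqrt T)$, and hence a ball of radius $1/(4nT^{3/2})$. Together with (a) and (2), this excludes condition 2.

After a move from $d$ to $d'$ at level $\gamma$, we have $h(\rho d')\ge(H-2)\gamma\ge T^{-1/2}$. By (4), we also have
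$$h(\rho d)\le h(\rho d')-\gamma\le\Big(1-\frac1{2H+4}\Big)h(\rho d').$$
So the values after successive moves grow geometrically, from at least $T^{-1/2}$ to at most 2. This excludes condition 3. □

Combining these lemmas gives the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every network as in §2, every arrival probability $\lambda$, and every choice model $P$, the policy of §4.1 respects the capacities and uses at most $c\,n^6\log^3(nT)$ batches. With probability at least $1-1/T$, its regret is at most*
$$c\Big(n^8\log^2(nT)\sqrt T+n^{9/2}\,\delta(P)\,T\Big).$$
*Its expected regret exceeds this bound by at most one. In particular, the second term vanishes if $P$ has the nesting property.*

*Proof.* Feasibility and the number of batches were established above. If $\delta(P)\ge1/2$, the regret bound is trivial. Otherwise fix $\delta$ with $\delta(P)<\delta\le1/2$, choose a corresponding $P^\circ$, and work on $\mathcal G$. We claim that

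- every plan run at level $\gamma$ has gap at most $3\Gamma\gamma+5\Gamma\delta$, and
- the plan of the final safeguard batch, if there is one, has gap at most $5\Gamma\delta$.

During the accurate phase this follows from Lemma 6. Suppose that the phase ends. The probe then in progress has just completed a level $\gamma'\in[2\delta,4\delta)$. By Lemma 6(b), from that moment on,
$$\text{record}\le f^*+(\Gamma+2)\gamma'\le f^*+4(\Gamma+2)\delta.\tag{5}$$
The plan that set the record has $f(x)\le\text{record}+\delta$, which proves the second claim.

Now consider a later batch at plan $x$ and level $\gamma$. If $\gamma=1$, the gap is at most 2. Otherwise the same plan was run at level $2\gamma$ without triggering the safeguard. If that batch belonged to the accurate phase, the gap is at most $2\Gamma\gamma$. If it did not, its estimate had error at most $\gamma+\delta$. Condition 1 and (5) then give
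$$f(x)\le f^*+4(\Gamma+2)\delta+2(\Gamma+1)\gamma+\gamma+\delta .$$
This proves the first claim.

A batch at level $\gamma$, shortened or not, has length $L\le65\Lambda/\gamma^2$. Hence $\gamma L\le9\sqrt{\Lambda L}$. Let the batches have plans $x^{(i)}$ and lengths $L_i$, for $i=1,\dots,J$. By (1), Lemma 4, and the Cauchy–Schwarz inequality, the regret is at most
$$\delta T+\sum_{i=1}^JL_i\big(f(x^{(i)})-f^*+e(L_i)\big)\le(27\Gamma+4)\sqrt{\Lambda JT}+(5\Gamma+2)\delta T .$$
Substitute $\Gamma=O(n^{9/2})$, $\Lambda=O(n\log(nT))$, and (3). Neither the policy nor $\mathcal G$ depends on $\delta$, so we may let $\delta$ decrease to $\delta(P)$. Off $\mathcal G$ the regret is at most $T$, which gives the bound in expectation. □

The policy never separates $\lambda$ from $P$. The identification problem caused by unobserved no-purchases therefore does not arise.

### 4.3. Nesting at the Actual Fares Is Not Enough

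The nesting property concerns all fare vectors, although the seller charges only one. The next theorem shows that regularity and nesting at the actual fares cannot replace it. It also shows that some loss of order $\delta T$ is unavoidable over exponentially long horizons (see the appendix for a proof).

**Theorem 2.** *Let $n$ be even, $0<\delta\le1/16$, and $T\le\frac12e^{n/16}$. There is a single-leg problem with $n+1$ products, $\lambda=1$, and capacity $T$ such that, for every policy, some choice model $P$ satisfies all of the following:*

*(a) $P$ is regular and $\delta(P)\le\delta$.*

*(b) The efficient sets of $P$ at the given fares are nested.*

*(c) The expected regret of the policy is at least $\delta T/2$.*

## 5. Choice Models with the Nesting Property

Each model below is regular, so it suffices to show that its maximizers are closed under union. The property also passes to a collection of separate markets, each with its own products and model, because the maximization splits by market. Theorem 1 therefore covers networks in which different markets follow different unknown models.

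### 5.1. Markov Chain Models with Captive Customers

In the Markov chain model, a customer starts at a random product and follows a transient Markov chain. She stops when she reaches an offered product or leaves. We allow a second population of customers, each of whom wants one product and never substitutes. Ma (2023) studies this mixture from the viewpoint of mechanism design, and the model of Cao et al. (2023) is a special case. The following is proved in the appendix.

**Proposition 2.** *A mixture of a Markov chain model and independent demand has the nesting property if the Markov chain has positive weight and starts at every product with positive probability. Every such mixture, with or without these conditions, has $\delta(P)=0$.*

### 5.2. Logit Models

Let $\nu_j>0$ be product weights, and write $\nu(S)=\sum_{j\in S}\nu_j$.

**Lemma 7.** *Let $D$ be a submodular function with $D(\emptyset)\ge0$ and $D(S)>0$ for $S\ne\emptyset$. For every $m$, the maximizers of $\sum_{j\in S}m_j\nu_j/D(S)$ are closed under union, where the empty set has value zero.*

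*Proof.* Resetting $D(\emptyset)$ to zero preserves submodularity. Let $\zeta\ge0$ be the maximum value. The function $\sum_{j\in S}m_j\nu_j-\zeta D(S)$ is supermodular and nonpositive, and it vanishes on a nonempty set exactly when that set is a maximizer. If it vanishes on two sets, it vanishes on their union. □

The MNL corresponds to $D(S)=1+\nu(S)$. If the no-purchase weight is a positive random variable $Z$, then $D(S)=1/\mathbb E[1/(Z+\nu(S))]$. This is a concave function of $\nu(S)$, and hence submodular.

In the standard nested logit model, the products are partitioned into nests with parameters $\theta_i\in(0,1]$. Writing $S_i$ for the part of $S$ in nest $i$,
$$P_j(S)=\frac{\nu_j\,\nu(S_i)^{\theta_i-1}}{1+\sum_l\nu(S_l)^{\theta_l}},\qquad j\in S_i .$$
Let $\zeta$ be the maximum of $m\cdot P(S)$. Clearing the denominator shows that $S$ is a maximizer exactly when each $S_i$ maximizes $\sum_{j\in S_i}(m_j-\zeta)\nu_j/\nu(S_i)^{1-\theta_i}$. Lemma 7 applies to each nest. Thus all three models have the nesting property.

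### 5.3. A Family Too Large to Estimate

Choose arbitrary numbers $\xi(S)\in[0,1]$. For $j\in S$, put $P_j(S)=1/D(S)$, where
$$D(S)=2n+|S|-\frac{|S|^2}{4n}+\frac{\xi(S)}{8n}.$$
Adding a product increases $D$ by an amount in $(0,1)$, so the model is regular. The second differences of $D$ are at most $-1/(2n)+1/(4n)<0$, so $D$ is submodular. By Lemma 7, the nesting property holds.

This family has $2^n-1$ free parameters. Changing $\xi(S)$ from 0 to 1 moves $P(S)$ by at least $1/(72n^3)$ in $\ell_1$ norm, and it affects no other offer set. Estimating all choice probabilities to accuracy $1/(150n^3)$ therefore requires offering every nonempty set. Yet Theorem 1 reaches any inverse-polynomial regret per period within polynomially many periods.

## 6. Conclusion

Nested efficient sets were introduced to explain when simple capacity controls are optimal. We have shown that, in the form of the nesting property, they also make those revenues attainable from sales data without a parametric model, and on a whole network. The reason is that the total leftover under booking limits measures a convex function.

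Several questions remain open. The exponent of $n$ in Theorem 1 can probably be reduced, since our policy discards the times at which individual products close. Our analysis requires demand that is stationary over the horizon. Finally, the hard instances of Theorem 2 are regular, but we do not show that they are random utility models. A comparable lower bound within that class would be of interest.

## Appendix. Proofs

**Proof of Lemma 1.** Suppose $j\in S'$ and $P_j(S')=0$. Removing $j$ cannot lower the sales of any other product, and it cannot raise total sales. Hence $P(S'\setminus\{j\})=P(S')$. By regularity, the products of $S$ outside $\operatorname{supp}P(S)$ do not sell in $S\cup W$. Remove those not in $W$, one at a time. □

**Proof of Proposition 1.** Suppose the nesting property holds, and let $W(v)$ be the largest maximizer of $r\cdot P(S)-vQ(S)$. It changes at finitely many values of $v$. For small $\varepsilon>0$, the maximizers at $v+\varepsilon$ are maximizers at $v$, so $W(v+\varepsilon)\subseteq W(v)$. The maximizers at $v-\varepsilon$ are the maximizers at $v$ with the largest $Q$. These include $W(v)$, so $W(v-\varepsilon)=W(v)$. Thus $W(v)$ shrinks as $v$ grows.

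For the converse, let $\Pi$ be the convex hull of the vectors $P(S)$. By Lemma 1,
$$P(S)=P(S')\quad\Longrightarrow\quad P(S\cup W)=P(S'\cup W)\ \text{ for all }W.\tag{A.1}$$
In particular, for each vertex $p$ of $\Pi$ there is a largest set $W_p$ with $P(W_p)=p$.

Consider an edge of $\Pi$ with endpoints $p$ and $p'$. Since there are no ties, we may assume that $p'$ has the larger coordinate sum. Choose $m$ whose maximizers over $\Pi$ form exactly this edge. For small $\varepsilon>0$, the unique maximizers for $m-\varepsilon\mathbf 1$ and $m+\varepsilon\mathbf 1$ are $p$ and $p'$, respectively.

Take $r=m+\mu\mathbf 1\ge0$ with $\mu>\varepsilon$, and take $v=\mu\pm\varepsilon$. The hypothesis gives sets $S$ and $S'$, one containing the other, with $P(S)=p$ and $P(S')=p'$. Because $Q$ is increasing, $S\subseteq S'$. By (A.1), $P(W_p\cup S')=P(S\cup S')=p'$. Hence $W_p\subseteq W_{p'}$.

Now fix any $m$. Let $F$ be the face of $\Pi$ that maximizes it, and let $p^*$ be the vertex of $F$ with the largest coordinate sum. Every vertex of $F$ is joined to $p^*$ by a path of edges along which the sum increases. So $W_{p^*}$ contains the support of every vertex of $F$, and hence of every point of $F$. If $S$ is a maximizer, Lemma 1 gives $P(S\cup W_{p^*})=p^*$. Therefore $S\subseteq W_{p^*}$. □

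**Proof of Proposition 2.** Let $S$ and $W$ maximize $R(\cdot)=m\cdot P(\cdot)$. Every offered product sells, so deleting all products with negative margins would strictly improve a set that contains one. Hence $m\ge0$ on $S\cup W$.

Let $V_j(S)$ be the expected margin from a Markov chain customer who is at product $j$ when $S$ is offered. For $j\in W\setminus S$, the strong Markov property gives
$$0\ge R(S\cup\{j\})-R(S)=\pi_j\big(m_j-V_j(S)\big)+q_jm_j .$$
Here $\pi_j>0$ is the probability of a sale of $j$ to a Markov chain customer under $S\cup\{j\}$, and $q_j\ge0$ is the independent demand for $j$. Thus $m_j\le V_j(S)$ on $W\setminus S$. By symmetry, $m_j\le V_j(W)$ on $S\setminus W$.

Put $\phi_j=\max\{V_j(S),V_j(W)\}$. At any $j\notin S\cap W$, this maximum is attained by one of the two sets that does not contain $j$. So $\phi_j$ is at most the expected value of $\phi$ after one transition, with $\phi=0$ on leaving. On $S\cap W$ we have $\phi=m$. Iterating and using transience gives $\phi\le V(S\cap W)$.

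Define $\Delta=V(S\cup W)+V(S\cap W)-V(S)-V(W)$. It is zero on $S\cap W$. On $S\setminus W$ it equals $V(S\cap W)-V(W)\ge0$, and likewise it is nonnegative on $W\setminus S$. At any other product, it equals its expected value at the first visit to $S\cup W$, counted as zero if there is no visit. Hence $\Delta\ge0$ everywhere.

The revenue from independent demand is additive, so
$$R(S\cup W)+R(S\cap W)\ge R(S)+R(W).$$
Thus $S\cup W$ is a maximizer. The last statement of the proposition follows by perturbing the mixture weight and the starting distribution. □

**Proof of Theorem 2.** The products are $0,1,\dots,n$, with $r_0=1$ and $r_j=1/2$ for $j\ge1$. For an offer set $S$, write $S'=S\setminus\{0\}$. For a hidden set $S^*\subseteq\{1,\dots,n\}$ of size $n/2$, define
$$\beta(S)=\Big(\delta-\frac{|S'\triangle S^*|}{4n}\Big)^+ .$$
Let $P_j(S)=1/(2n)$ for $j\in S'$. For $0\in S$, let
$$P_0(S)=\frac12-\frac{|S'|}{4n}+\beta(S),$$
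where $P_0$ now refers to product 0.

*Part (a).* Adding a product $j\ge1$ lowers the sales of product 0 by an amount in $[0,1/(2n)]$. Adding product 0 affects no other product. So $P$ is regular, and $Q\le 3/4+\delta<1$.

Setting $\beta=0$ gives a *base model* within distance $\delta$. The base model is a Markov chain model. A customer starts at product 0 with probability $1/4$ and at each $j\ge1$ with probability $1/(2n)$. From a closed product $j\ge1$ she moves to product 0 with probability $1/2$, and otherwise she leaves. By Proposition 2, $\delta(P)\le\delta$.

*Part (b).* Write $R(S)=r\cdot P(S)$. A set without product 0 has $R=Q/2$ and $Q\le1/2$. A set with product 0 has
$$R=\frac12+\beta,\qquad Q=\frac12+\frac{|S'|}{4n}+\beta .$$
The sets $\emptyset$, $\{0\}$, and $S^*\cup\{0\}$ give the points $(Q,R)=(0,0)$, $(\frac12,\frac12)$, and $(\frac58+\delta,\frac12+\delta)$.

If $\beta(S)>0$, then $|S'|\ge n/2-4n(\delta-\beta)$. For such a set containing 0, it follows that $Q-\frac12\ge\frac18-\delta+2\beta$, and therefore
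$$\delta\Big(Q-\frac12\Big)-\beta\Big(\frac18+\delta\Big)\ge(\delta-\beta)\Big(\frac18-\delta\Big).$$
The right side is positive unless $S'=S^*$. So every set other than the three above lies strictly below the concave frontier through their points, extended horizontally. The efficient sets are exactly these three, and they are nested.

*Part (c).* Capacity never binds, so $\mathrm{OPT}=T(\frac12+\delta)$. Draw $S^*$ uniformly at random. For fixed $S$, the quantity $|S'\triangle S^*|$ has mean $n/2$. It equals $|S'|$ plus the sum of $n/2$ values $\pm1$ sampled without replacement. The inequality of Hoeffding (1963) gives
$$\Pr(\beta(S)>0)\le\Pr\big(|S'\triangle S^*|<n/4\big)\le e^{-n/16}.$$

Until the policy first offers a set with $\beta>0$, its observations have the same law as under the base model, which does not involve $S^*$. The probability that it ever offers such a set is thus at most $Te^{-n/16}\le1/2$. Its expected revenue, averaged over $S^*$, is at most $T/2+\delta T/2$. Hence some $S^*$ gives expected regret at least $\delta T/2$. □
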